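# The Speed Limit of Minimal Teleportation: Slow Rotary Frequencies, Broken Symmetry, and Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary positional encoding (RoPE) shrinks the symmetry group of attention, and small teleportations within the remaining group have been observed to speed up training. We determine how much they can achieve in teacher–student training with square loss, when all rotary frequencies are scaled by a factor $\nu\to0$.

We first prove a lower bound for analytic Transformers of any depth, on any finite dataset, for almost every teacher. Suppose the student starts with an error that is caused only by RoPE and that no local correction removes to leading order. Suppose also that weights, learning rates, teleportation sizes and the loss ratio stay bounded. Then $T$ steps of SGD with fixed momentum, combined with teleportations of total size $\Lambda$, cannot remove a fixed fraction of this error unless $T\nu^2+\Lambda\nu\gtrsim1$.

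We then show that the bound is tight. We use one softmax head, an explicit input distribution, and almost any rotated copy of the teacher as the student. Teleporting back and forth by a fixed scalar $1+\alpha$ makes full-batch gradient descent, at a tuned constant learning rate, follow a heavy-ball equation. The loss is halved in the optimal $\Theta(1/(\alpha\nu))$ steps, against $\Omega(1/\nu^2)$ without teleportation. Thus every fixed radius, however small, can give an unbounded speed-up.

## 1 Introduction

The paper *Accelerating Transformer Training* (Anonymous, n.d.) makes two contributions. It shows that RoPE reduces the query–key symmetry of a head from $\mathrm{GL}(d_h)$ to an abelian group $\mathrm H(d_h)$. It also reports that a few teleportations close to the identity shorten SGD training by roughly 10–60%. It proves no convergence rate. We ask how far such teleportations can go on the optimization problem that the loss of symmetry itself creates.

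**Teleportation.** Teleportation replaces the current weights by functionally equivalent ones before a gradient step (Armenta et al., 2023; Zhao et al., 2022). Zhao et al. (2023) strengthen the stationarity guarantee of SGD and obtain a Newton-like term for strongly convex losses. Mishkin et al. (2024) obtain faster rates under Hessian stability. They also show that level set teleportation needs adaptive step sizes to improve the worst-case strongly convex rate. These results maximize the gradient norm over a whole orbit or level set, so they do not describe how the gain depends on the size of the teleportations.

**Broken Symmetry.** Bamler & Mandt (2018) observed that a weakly broken symmetry slows down gradient descent, and proposed optimizing directly along the broken directions. Slow rotary frequencies, such as those produced by position interpolation (Chen et al., 2023), break $\mathrm{GL}(d_h)$ weakly. Teleportation cannot follow the broken directions, since only the unbroken group is available to it. Our example shows that the unbroken group can accelerate them nonetheless.

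**Acceleration without Momentum.** A rescaling teleportation is equivalent to changing two block learning rates reciprocally. Over-relaxed alternating block updates are known to give square-root acceleration on quadratics (Young, 1954). The closest recent result is that of Peng & Yin (2024), for least squares with two orthonormal blocks. Our mechanism belongs to this family. Here, however, both blocks move at every step, their rates differ by an arbitrarily small factor, and the loss is nonconvex. That oscillations at the edge of stability can drive a slow drift is also known (Damian et al., 2023).

**Contributions.** To our knowledge, these are the first matching upper and lower bounds for symmetry teleportation in terms of its radius.

1. In Section 2, we define the manifold of students that match the teacher when RoPE is switched off, and the loss that RoPE leaves on it.
2. In Section 3, we prove the lower bound for bounded runs. The teleportations may be chosen with full knowledge of the problem.
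3. In Section 4, we give a softmax example that attains the bound. After an arbitrarily short initial phase, its schedule is the one selected by maximizing the gradient norm over a fixed window.

All proofs are in the Appendix.

## 2 Functional Equivalence under Slow Rotary Frequencies

**Model.** Let $\Omega=\mathrm{diag}(\omega_1J,\dots,\omega_{d_h/2}J)$, where $J$ is the planar rotation by $\pi/2$ and $\omega_1>\dots>\omega_{d_h/2}>0$ are fixed. The rotary matrices are $R_n=e^{n\nu\Omega}$. Tokens are row vectors, and the output of a head at position $i$ is

$$\sum_j \operatorname{softmax}_j\!\big(x_iW^QR_{i-j}(W^K)^\top x_j^\top\big)\,x_jW^V(W^O)^\top .$$

Let $f_\nu(\theta)$ collect the outputs of a network on its training inputs. It lies in $\mathbb R^N$ for a finite dataset and in $L^2$ for a distribution, and we assume it is smooth in $(\theta,\nu)$. For a teacher $\theta^*$, put

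$$r_\nu(\theta)=f_\nu(\theta)-f_\nu(\theta^*),\qquad \mathcal L_\nu=\tfrac12|r_\nu|^2 .$$

Throughout, $|\cdot|$ is the Euclidean, Frobenius or $L^2$ norm, and $\|\cdot\|$ is the operator norm.

**Symmetry group.** Let $G$ be any group of linear maps with $f_\nu(g\theta)=f_\nu(\theta)$ for all $\theta$ and $\nu$. The *size* of $g$ is $\|g-I\|$. The main case is $G_{\rm RoPE}$ (Anonymous, n.d.; see also Tran et al., 2026). It permutes the heads and sends each head to

$$(W^QU^\top,\ W^KU^{-1},\ W^VV^\top,\ W^OV^{-1}),$$

where $V\in\mathrm{GL}(d_h)$ and $U\in\mathrm H(d_h)$, the group of invertible matrices commuting with $\Omega$.

**Definition 2.1 (Regular teacher).** Let $\mathcal M=\{\theta:r_0(\theta)=0\}$. The teacher is *regular* if $\mathcal M$ is an embedded submanifold and $\ker Dr_0(z)=T_z\mathcal M$ for all $z\in\mathcal M$. In that case the *loss floor* at $z\in\mathcal M$ is

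$$\chi(z)=\tfrac12\operatorname{dist}\big(\partial_\nu r_\nu(z)|_{\nu=0},\ \operatorname{range}Dr_0(z)\big)^2 .$$

The set $\mathcal M$ contains the orbit of the teacher under the symmetries of vanilla attention. To leading order, $\nu^2\chi(z)$ is the part of the loss at $z$ that no correction of size $O(\nu)$ removes.

**Lemma 2.2.** *If the dataset is finite and $f_0$ is real analytic, then almost every teacher is regular.*

The lemma covers any number of heads and layers, with GELU or SiLU activations and layer normalization with a positive stabilizer.

## 3 On the Limits of Teleportation

We consider SGD with a fixed momentum $\beta\in[0,1)$ and teleportations $g_t\in G$:

$$\theta_t^+=g_t\theta_t,\qquad p_{t+1}=\beta p_t+Dr_\nu(\theta_t^+)^*\,\Xi_t\,r_\nu(\theta_t^+),\qquad \theta_{t+1}=\theta_t^+-\eta_tp_{t+1}.\tag{1}$$

Here $p_0=0$ and $\eta_t\ge0$. The operator $\Xi_t$ selects and reweights a minibatch, so $\Xi_t=I$ is the full batch. This includes Algorithm 1 of Anonymous (n.d.) with momentum SGD as the optimizer. Write $\alpha_t=\|g_t-I\|$ and $\Lambda=\sum_{t<T}\alpha_t$.

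**Definition 3.1 (Bounded run).** A run of (1) from $\theta_0\in\mathcal M$ is *$B$-bounded* if $|\theta_t|$, $\eta_t$, $\alpha_t$, $\|\Xi_t\|$ and $\mathcal L_\nu(\theta_t)/\nu^2$ are at most $B$ throughout.

When $\chi(\theta_0)>0$, the last condition says that the loss never exceeds a fixed multiple of its initial value.

**Theorem 3.2 (Speed limit).** *Fix the model, the data, a regular teacher, $B$ and $\beta$. There are $C,\nu_0>0$ such that, for $0<\nu<\nu_0$, every $B$-bounded run satisfies*

$$\mathcal L_\nu(\theta_T)\ \ge\ \nu^2\Big(\chi(\theta_0)-C\big(\nu+T\nu^2+\Lambda\nu\big)\Big).\tag{2}$$

*If $\beta=0$, the term $\Lambda\nu$ may be replaced by $\sum_{t<T}\alpha_t\operatorname{dist}(\theta_t,\mathcal M)$.*

The proof is in Appendix A. It follows the projection of the iterates onto $\mathcal M$, a viewpoint familiar from Li et al. (2022). A gradient step changes the floor by $O(\nu^2)$. A teleportation preserves the floor on $\mathcal M$, but it tilts the $O(\nu)$ offset from $\mathcal M$. This changes the floor by $O(\alpha_t\nu)$.

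**Remark 3.3.** Suppose $\chi(\theta_0)>0$. For small $\nu$, reaching loss $\frac23\nu^2\chi(\theta_0)$ with $K$ teleportations of size at most $\alpha$ requires

$$T\nu^2+K\alpha\nu\ge c\tag{3}$$

for a constant $c>0$. A bounded number of teleportations therefore leaves the lower bound at $\Omega(\nu^{-2})$. If $\chi(\theta_0)=0$, for instance when $Dr_0(\theta_0)$ is onto, the theorem gives no information.

## 4 Optimal Teleportation via Alternating Perturbations

### 4.1 The Example

Take one head with $d=d_h\ge4$ even, and let all four teacher matrices be $I_d$. The input is the sequence of three tokens

$$(-sy,\ \rho x,\ sy).$$

Here $(x,y)$ is a uniformly random orthonormal pair, $\rho$ is independent and uniform on $[1,2]$, and $s$ is a sufficiently large constant depending on $d$. The loss is the population square loss at the middle token. All four student matrices are trained, starting from

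$$\theta_0:\qquad W^Q=W^K=U\in\mathrm{SO}(d),\qquad W^V=W^O=I_d .$$

With no positional encoding, or with a sinusoidal one, this student already equals the teacher. Its whole loss is due to RoPE. Lemma B.1 shows that the teacher is regular and that

$$\mathcal L_\nu(\theta_0)=\nu^2\chi(\theta_0)+O(\nu^4),\qquad \chi(\theta_0)=\tfrac{c_0}2|U\Omega U^\top-\Omega|^2,\qquad c_0>0.$$

### 4.2 The Schedule

For $\alpha\in(0,1]$, let $g\in G_{\rm RoPE}$ multiply $W^Q,W^V$ by $1+\alpha$ and divide $W^K,W^O$ by $1+\alpha$. The *alternating schedule* is

$$g_0=g^{-1/2},\qquad g_1=g,\qquad g_2=g^{-1},\qquad g_3=g,\qquad g_4=g^{-1},\ \dots$$

Each teleportation has size at most $\alpha$ and requires no extra gradient evaluation. Let $2\lambda$ be the largest Hessian eigenvalue of $\mathcal L_0$ at the teacher. We use full-batch gradient descent with $\beta=0$ and the constant learning rate

$$\eta=\frac{\sqrt{1-m^2}}{\lambda}\Big(1-\frac{\Gamma m\nu}2\Big),\qquad m=\frac{(1+\alpha)^2-1}{(1+\alpha)^2+1}\in\Big[\frac\alpha2,\alpha\Big].\tag{4}$$

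Let $\bar\theta_t=(g_{t-1}\cdots g_0)^{-1}\theta_t$ be the iterate with all past teleportations undone.

**Theorem 4.1 (Acceleration).** *In this example, for Haar-almost every $U$ there are constants $\Gamma,B,C$ with the following property. For all $\alpha\in(0,1]$, all $\epsilon,\vartheta\in(0,\frac12]$, and all sufficiently small $\nu$ depending on these, there is*

$$T\le \frac{C\log(1/\epsilon)}{\alpha\nu}$$

*such that:*

1. *The alternating run is $B$-bounded up to step $T$, and $\mathcal L_\nu(\theta_T)\le\epsilon\,\mathcal L_\nu(\theta_0)$.*
2. *For $\vartheta T\le t\le T$, the point $\theta_t^+$ is the unique maximizer of $|\nabla\mathcal L_\nu|$ on the window $\{g^\ell\bar\theta_t:|\ell|\le\frac12\}$.*

The proof is in Appendix B, and we describe the mechanism here. At the learning rate (4), the sharpest components of the error change sign at every step and decay slowly. The schedule also changes sign at every step, so the product of the two is a steady drift along $\mathcal M$. The amplitude $a$ of the oscillation acts as a velocity. In the time $\tau=m\nu t$, this amplitude and the matrix $Z=W^Q\Omega(W^Q)^\top$, computed at $\bar\theta_t$, converge to the solution of

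$$\dot Z=[Z,a],\qquad \dot a=-\Gamma a+k[\Omega,Z],\qquad Z(0)=U\Omega U^\top,\quad a(0)=0,\tag{5}$$

for a constant $k>0$. This is a heavy-ball version (Polyak, 1964) of the double-bracket flow of Brockett (1991).

**Corollary 4.2 (Tightness).** *Fix such a $U$, and $B$ at least as large as in Theorem 4.1. Let $T^*$ be the least number of steps in which a $B$-bounded run with $\beta=0$ and teleportations in $G_{\rm RoPE}$ of size at most $\alpha$ halves the loss. There are $c,C>0$ such that, for every $\alpha\in(0,1]$ and all $\nu<\nu_0(\alpha)$,*

$$\frac c{\alpha\nu}\le T^*\le\frac C{\alpha\nu}.$$

*Every $B$-bounded run with a bounded number of teleportations, including none, needs $\Omega(\nu^{-2})$ steps. Both lower bounds also hold for each fixed $\beta<1$.*

*Proof.* Apply (3) with $K\le T$ and $\nu\le\alpha$, and Theorem 4.1 with $\epsilon=\frac12$. The second claim is (3) with $K$ bounded. ∎

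**Remark 4.3.** Anonymous (n.d.) maximizes the gradient norm in a ball centered at the current weights, at a few steps only. Part 2 of Theorem 4.1 shows that in our example the same criterion sustains the optimal rate, once the oscillation has started. The window must stay anchored at $\bar\theta_t$, and the criterion is applied at every step.

Tuning close to the stability threshold cannot be avoided.

**Proposition 4.4.** *In the same example, with $U$ as in Corollary 4.2, consider a $B$-bounded full-batch run with $\beta=0$ and teleportations of size at most $\alpha$. Suppose that for some $\delta>0$,*

$$\mathcal L_\nu(\theta_{t+1})\le\mathcal L_\nu(\theta_t)-\delta\,|\nabla\mathcal L_\nu(\theta_t^+)|^2\quad\text{for all }t<T.$$

*For small $\nu$, halving the loss requires $T\ge c\min\{\nu^{-2},\ \delta/(\alpha\nu)^2\}$, with $c>0$ independent of $\alpha$, $\delta$ and $\nu$.*

For fixed $\alpha$, the optimal rate therefore forces $\delta=O(\alpha\nu)$.

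## 5 Conclusion

For bounded runs with slow rotary frequencies, the cost of removing the error created by RoPE obeys $T\nu^2+\Lambda\nu\gtrsim1$. In our example, one alternating scalar attains this bound, and access to the whole group $G_{\rm RoPE}$ gains at most a constant factor more.

The results are asymptotic in $\nu$. The example uses isotropic data, an orthogonal teacher and a finely tuned learning rate, and we do not claim that it explains the measurements of Anonymous (n.d.). The lower bound does not cover Adam, momentum tending to one, or unbounded step sizes.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.2

Let $j$ be the maximal rank of $Df_0$. The case $j=0$ is trivial. Otherwise, the set $\Sigma$ on which the rank is below $j$ is a proper analytic subset, hence closed and null.

We use Sard's theorem in the following form (Federer, 1969, §3.4.3): a smooth map sends the set where its rank is below $j$ to a set of $j$-dimensional Hausdorff measure zero. Outside $\Sigma$, the map $f_0$ is locally a submersion onto an open subset of $\mathbb R^j$ followed by an embedding. Hence $f_0^{-1}(f_0(\Sigma))$ is null.

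For any teacher outside this null set, $\mathcal M$ avoids $\Sigma$. The constant rank theorem then gives regularity. ∎

### A.2 Proof of Theorem 3.2

All points below lie in a fixed bounded set. Constants depend only on the quantities fixed in the theorem.

**Step 1 (Localization).** Regularity and compactness give $\operatorname{dist}(\theta,\mathcal M)\le C|r_0(\theta)|$. Also $|r_0|\le|r_\nu|+C\nu$, and teleportation preserves $r_\nu$. Thus $\theta_t$ and $\theta_t^+$ lie within $C\nu$ of $\mathcal M$, and $|p_t|\le C\nu$.

Let $\pi$ be the nearest-point projection onto $\mathcal M$, and let $P_z$ be the orthogonal projection onto $T_z\mathcal M$. For $z\in\mathcal M$ and small $v$,

$$\pi(z+v)=z+P_zv+O(|v|^2).\tag{6}$$

Put $z_t=\pi(\theta_t)$, $z_t^+=\pi(\theta_t^+)$ and $n_t=\theta_t-z_t$.

The rank of $Dr_0$ is locally constant on $\mathcal M$. So $\chi$ and $P_z$ are smooth on $\mathcal M$, and Lipschitz on its bounded subsets. Differentiating $r_\nu(g\theta)=r_\nu(\theta)$ shows that $\chi(gz)=\chi(z)$. Finally,

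$$r_\nu(\theta_T)=Dr_0(z_T)n_T+\nu\,\partial_\nu r_\nu(z_T)|_{\nu=0}+O(\nu^2),$$

and therefore

$$\mathcal L_\nu(\theta_T)\ge\nu^2\chi(z_T)-C\nu^3.\tag{7}$$

**Step 2 (Teleportations).** We have $g_tz_t\in\mathcal M$ and $P_{z_t}n_t=0$. By (6),

$$z_t^+-g_tz_t=P_{g_tz_t}(g_t-I)n_t+(P_{g_tz_t}-P_{z_t})n_t+O(\nu^2).$$

Since $\chi(g_tz_t)=\chi(z_t)$, it follows that

$$|\chi(z_t^+)-\chi(z_t)|\le C(\alpha_t|n_t|+\nu^2).\tag{8}$$

**Step 3 (Optimizer steps).** Let $\mu_t=|P_{z_t^+}p_{t+1}|$, with $\mu_{-1}=0$. By (6),

$$|z_{t+1}-z_t^+|\le C(\mu_t+\nu^2).$$

On $\mathcal M$ we have $Dr_0(z)P_z=0$, so $\|Dr_\nu(\theta_t^+)P_{z_t^+}\|\le C\nu$. The tangential part of the new gradient is therefore $O(\nu^2)$. Moreover, $|z_t^+-z_{t-1}^+|\le C(\alpha_t+\nu)$ for $t\ge1$. Hence

$$\mu_t\le\beta\mu_{t-1}+C\beta\nu(\alpha_t+\nu)+C\nu^2 .$$

Summing and using $\beta<1$, we obtain

$$\sum_{t<T}|\chi(z_{t+1})-\chi(z_t^+)|\le C(T\nu^2+\beta\Lambda\nu).\tag{9}$$

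Both claims follow from (7), (8), (9) and $|n_t|\le C\nu$. ∎

## B Proofs for Section 4

The proof of Theorem 4.1 has four parts. We compute the landscape near $\mathcal M$, prove that the limit equation converges, show that the iterates follow it, and combine these facts.

We work with block-diagonal matrices having two $d\times d$ blocks, indicated by the subscripts $1,2$. Put

$$X=\mathrm{diag}(W^Q,W^V),\qquad Y=\mathrm{diag}(W^K,W^O),\qquad W=XY^\top .$$

We write $[A,A']=AA'-A'A$, $\{A,A'\}=AA'+A'A$ and $\operatorname{sym}A=(A+A^\top)/2$.

### B.1 The Loss Landscape

Replacing $(\nu,y)$ by $(-\nu,-y)$ exchanges the two outer tokens and leaves the output unchanged. So $\mathcal L_\nu$ is even in $\nu$, and

$$\mathcal L_\nu=F(W)+\nu^2\mathcal V(X,Y)+O(\nu^4)\tag{10}$$

for smooth functions $F$ and $\mathcal V$. The expansion holds together with its parameter derivatives on bounded sets. Define

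$$\mathcal H=\nabla^2F(I),\qquad A_\pm=(\nabla_X\mathcal V)Y^\top\pm X(\nabla_Y\mathcal V)^\top .$$

**Lemma B.1.** *For sufficiently large $s$, the following hold.*

1. *$\mathcal M=\{W=I\}$, the operator $\mathcal H$ is positive definite, and the teacher is regular.*
2. *$\mathcal H$ commutes with $\operatorname{sym}$. Its largest eigenvalue is $\lambda$, with eigenspace*
$$\mathcal E=\{\mathrm{diag}(c_1A,c_2A):A^\top=-A\},\qquad c_1^2+c_2^2=1,\quad c_1\ne0 .$$
3. *There is $c_0>0$ such that, if $X=Y$ is orthogonal and $Z=X_1\Omega X_1^\top$, then*
$$\chi=\mathcal V=\tfrac{c_0}2|Z-\Omega|^2,\qquad A_-=\mathrm{diag}(c_0[\Omega,Z],0).$$

*Proof.* Let $q=(1+2e^{-\rho^2})^{-1}$. At $\nu=0$, the teacher outputs $q\rho x$.

**Step 1 (Zeros and regularity).** Let $q_{-1},q_0,q_1$ be the attention weights of the student at $\nu=0$. If $F(W)=0$, then for all inputs

$$\big(q_0\rho x+(q_1-q_{-1})sy\big)W_2=q\rho x .$$

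The right sides span $\mathbb R^d$, so $W_2$ is invertible and the bracket does not depend on $y$. Its component orthogonal to $x$ is parallel to every admissible $y$, hence zero. Thus $q_1=q_{-1}$, so $xW_1y^\top=0$ for all orthonormal pairs, and $W_1=jI$ for a scalar $j$. It follows that

$$(1+2e^{-\rho^2})W_2=(1+2e^{-j\rho^2})I\qquad\text{for all }\rho\in[1,2].$$

Linear independence of exponentials gives $j=1$ and $W_2=I$.

The derivative of the output at $W=I$ in the direction $E$ is

$$\mathcal JE=q(1-q)\rho^3(xE_1x^\top)x+(1-q)\rho s^2(xE_1y^\top)y+q\rho\,xE_2,\tag{11}$$

and $\mathcal H=\mathcal J^*\mathcal J$. Suppose $\mathcal JE=0$. The middle term is then independent of $y$. It vanishes when $y\perp xE_1$, so it always vanishes, and $E_1=jI$. Then $E_2=-(1-q)\rho^2jI$ for all $\rho$, which forces $E=0$. So $\mathcal H$ is positive definite. Since $(X,Y)\mapsto W$ is a submersion along $\mathcal M$, the teacher is regular.

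**Step 2 (The top eigenspace).** At the teacher, the differential of $W$ is $\delta X+\delta Y^\top$. So the largest Hessian eigenvalue of $\mathcal L_0$ there is twice that of $\mathcal H$, and the latter is $\lambda$.

The form $\mathcal H$ is invariant under simultaneous conjugation of both blocks by $\mathrm O(d)$. Every invariant bilinear form on $d\times d$ matrices is a combination of $\operatorname{tr}(AA')$, $\operatorname{tr}(A^\top A')$ and $\operatorname{tr}A\operatorname{tr}A'$. Hence $\mathcal H$ preserves the symmetric and the antisymmetric subspaces. On the latter it acts by a symmetric $2\times2$ matrix that mixes the two blocks.

By (11), as $s\to\infty$ the form $s^{-4}\langle E,\mathcal HE\rangle$ tends to a positive multiple of

$$d(d-1)\,\mathbb E(xE_1y^\top)^2=|E_1|^2-d\,\mathbb E(xE_1x^\top)^2.\tag{12}$$

On the unit sphere, this is maximal exactly when $E_2=0$ and $E_1$ is antisymmetric. So for large $s$ the top eigenspace is antisymmetric. The $2\times2$ matrix then has a simple top eigenvalue, with an eigenvector close to $(1,0)$. This proves part 2.

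**Step 3 (The floor).** On $\mathcal M$, put $Z=X_1\Omega X_1^{-1}$. The $\nu$-derivative of both outer scores at $\nu=0$ is $-\rho s\,xZy^\top$. Therefore

$$\partial_\nu r_\nu|_{\nu=0}=q(1-q)\rho^2s\,\big(x(Z-\Omega)y^\top\big)x .$$

This is odd in $y$, whereas (11) is even in $y$, so the two are orthogonal in $L^2$. By (12), on $\mathcal M$ we have

$$\chi=\mathcal V=\tfrac{c_0}2\big(|Z-\Omega|^2-d\,\mathbb E(xZx^\top)^2\big)$$

with $c_0>0$. The last term vanishes to second order at antisymmetric $Z$.

Now let $X=Y$ be orthogonal. For any block-diagonal $\xi$, the curve $(e^{t\xi}X,e^{-t\xi^\top}X)$ lies in $\mathcal M$. By the chain rule, the derivative of $\mathcal V$ along it at $t=0$ is $\langle A_-,\xi\rangle$. By the last display, it also equals

$$c_0\langle Z-\Omega,[\xi_1,Z]\rangle=c_0\langle[\Omega,Z],\xi_1\rangle .$$

This proves part 3. ∎

From now on, $k=c_0c_1^2/\lambda$.

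### B.2 Convergence of the Limit Equation

**Lemma B.2.** *For almost every $U$ there is $\Gamma>0$ such that the solution of (5) has the following properties. The energy $\mathcal N=|Z-\Omega|^2+|a|^2/k$ is positive at $\tau=0$, nonincreasing, and exponentially decaying. Moreover, $\langle a,[\Omega,Z]\rangle>0$ for all $\tau>0$.*

*Proof.* The matrix $a$ stays antisymmetric, so $Z$ stays in the compact orbit $\{U\Omega U^\top:U\in\mathrm{SO}(d)\}$. With $b=[\Omega,Z]$, direct differentiation gives

$$\tfrac d{d\tau}|Z-\Omega|^2=-2\langle a,b\rangle,\qquad \dot{\mathcal N}=-2\Gamma|a|^2/k.\tag{13}$$

**Step 1 (The double-bracket flow).** We recall the classical analysis of $\dot Z=[Z,b]$. Along this flow, $|Z-\Omega|^2$ decreases at rate $2|b|^2$. The equilibria commute with $\Omega$, so they have the form $\mathrm{diag}(z_iJ)$. Here $z$ is a signed permutation of $\omega$, with an even number of minus signs because the Pfaffian is constant on the orbit.

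The linearization at an equilibrium is $\mathrm{ad}_Z\,\mathrm{ad}_\Omega$. Its eigenvalues on the tangent space are

$$-(z_i-z_j)(\omega_i-\omega_j),\qquad -(z_i+z_j)(\omega_i+\omega_j),\qquad i<j .$$

None is zero. All are negative exactly when $z_i>|z_j|$ for all $i<j$, that is, when $z=\omega$. Every trajectory converges to one of the finitely many equilibria, and the stable manifolds of those other than $\Omega$ have positive codimension. Thus, for almost every $U$, the flow converges to $\Omega$ and $b(0)\ne0$. Fix such a $U$.

By nondegeneracy, $|b|^2\ge c|Z-\Omega|^2$ on a small ball $\mathcal U$ around $\Omega$ in the orbit.

**Step 2 (Large damping).** Return to (5), and let $D=\Gamma a/k-b$. Then

$$\dot D=-\Gamma D-\dot b,\qquad |\dot b|\le (C_1/\Gamma)(|D|+|b|),$$

with $C_1$ independent of $\Gamma$. While $b\neq0$, the ratio $\psi=|D|/|b|$ satisfies, in the sense of upper derivatives,

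$$\dot\psi\le-\Gamma\psi+(C_1/\Gamma)(1+\psi)^2,\qquad\psi(0)=1 .$$

Take $\Gamma^2\ge16C_1$. Then $\psi\le1$ persists, so $|\dot b|\le C|b|$ and $b$ never vanishes. Consequently,

$$\psi(\tau)\le e^{-\Gamma\tau}+\frac{4C_1}{\Gamma^2}(1-e^{-\Gamma\tau}).\tag{14}$$

In particular, $\langle a,b\rangle\ge(k/\Gamma)(1-\psi)|b|^2>0$ for $\tau>0$.

In the time $k\tau/\Gamma$, the equation for $Z$ reads $Z'=[Z,b+D]$. By (14), the integral of $|D|$ over bounded intervals of this time tends to zero as $\Gamma\to\infty$. By Grönwall's inequality, $Z$ approaches the trajectory of Step 1 on such intervals. So for large $\Gamma$ it enters $\mathcal U$, and by (13) it remains there.

Eventually $\psi\le\frac12$, and then (13) gives exponential decay of $|Z-\Omega|^2$. The same holds for $a$, since $|a|\le2k|b|/\Gamma$. ∎

### B.3 The Iterates Follow the Limit Equation

The argument is a discrete form of the method of averaging (Sanders et al., 2007), and we give it in full.

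Let $(X,Y)=\bar\theta_t$ and $\sigma=\sigma_t=(-1)^t$. A prime denotes the value at step $t+1$. Since $\theta_t^+=g^{-\sigma/2}\bar\theta_t$, invariance of the loss shows that $X$ and $Y$ take gradient steps with learning rates $\eta(1+\alpha)^{\sigma}$ and $\eta(1+\alpha)^{-\sigma}$. Put $\gamma=(1-\Gamma m\nu/2)/\lambda$ and $\Phi=\nabla F(W)$. By (4) and (10),

$$\begin{aligned}X'&=X-\gamma(1+\sigma m)(\Phi Y+\nu^2\nabla_X\mathcal V)+O(\nu^4),\\ Y'&=Y-\gamma(1-\sigma m)(\Phi^\top X+\nu^2\nabla_Y\mathcal V)+O(\nu^4).\end{aligned}\tag{15}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E$. Define $u\in\mathcal E$, $v\in\mathcal E^\perp$ and a symmetric $w$ by

$$W=I+\sigma\nu u+\nu^2v,\qquad XX^\top=I+\nu w .$$

All three vanish at $t=0$. Let $a$ be the first block of $u$, so that $|a|=|c_1||u|$, and let $Z=X_1\Omega X_1^\top$.

**Lemma B.3.** *Fix $\alpha$, $\Gamma$ and $\tau_1$. Uniformly for $t\le\tau_1/(m\nu)$, as $\nu\to0$,*

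$$(Z_t,a_t)=(Z(m\nu t),a(m\nu t))+O(\nu),\qquad v_t=O(1),\qquad w_t=O(\nu).$$

*Proof.* Let $R_u=1+\sup_\tau|a(\tau)|/|c_1|$, which is finite by (13). We work up to the first exit from the region

$$|u|\le R_u,\qquad |w|\le1,\qquad |v|\le R_v,\tag{16}$$

where $R_v$ is chosen in Step 2. Implied constants may depend on these bounds and on $\alpha,\Gamma,\tau_1$.

**Step 1 (One-step expansion).** Since $u$ is antisymmetric,

$$YY^\top=W^\top(XX^\top)^{-1}W=I-\nu w+O(\nu^2),\qquad Y=X+O(\nu).$$

So $(X,Y)$ is within $O(\nu)$ of a point covered by Lemma B.1(3). At a cost of $O(\nu)$, we evaluate $A_+$ at $(X,X)$ and replace $A_-$ by the antisymmetric matrix $\mathrm{diag}(c_0[\Omega,Z],0)$.

Let $\mathcal T$ be the quadratic term in the Taylor expansion of $\nabla F$ at $I$. Then

$$\Phi=\sigma\nu\lambda u+\nu^2\phi+O(\nu^3),\qquad\phi=\mathcal Hv+\mathcal T(u).\tag{17}$$

Multiplying out (15) gives

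$$\begin{aligned}W'={}&W-\gamma(1+\sigma m)\Phi YY^\top-\gamma(1-\sigma m)XX^\top\Phi\\&+\gamma^2(1-m^2)\Phi W^\top\Phi-\gamma\nu^2(A_++\sigma mA_-)+O(\nu^3).\end{aligned}$$

Set $\mathcal K=I-2\mathcal H/\lambda$ and

$$\Psi=-\tfrac2\lambda\mathcal T(u)+m\{w,u\}+(1-m^2)u^2-\tfrac1\lambda A_+ .$$

This is a smooth function of $(X,u,w)$ that involves neither $\sigma$ nor $v$. Substituting (17), we obtain

$$W'-I=-\sigma\nu u+\nu^2\Big(\mathcal Kv+\Psi-\sigma\big([w,u]+\tfrac m\lambda A_--\Gamma mu\big)\Big)+O(\nu^3).$$

The left side equals $-\sigma\nu u'+\nu^2v'$. The matrix $[w,u]$ is symmetric, so $\Pi[w,u]=0$. Projecting onto $\mathcal E$ and $\mathcal E^\perp$ gives

$$u'=u+m\nu\big(-\Gamma u+\tfrac1\lambda\Pi A_-\big)-\sigma\nu\,\Pi\Psi+O(\nu^2),\tag{18}$$

$$v'=\mathcal Kv+(I-\Pi)\big(\Psi-\sigma\tfrac m\lambda A_-\big)-\sigma[w,u]+O(\nu).\tag{19}$$

Equation (15) also gives $X'=X-\nu(\sigma+m)uX+O(\nu^2)$. Hence

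$$Z'=Z+\nu(\sigma+m)[Z,a]+O(\nu^2).\tag{20}$$

It remains to expand $X'X'^\top$. We use

$$\Phi W^\top+W\Phi^\top=2\nu^2(\operatorname{sym}\phi-\lambda u^2)+O(\nu^3),\qquad \Phi YY^\top\Phi^\top=-\nu^2\lambda^2u^2+O(\nu^3),$$

together with $2\operatorname{sym}((\nabla_X\mathcal V)X^\top)=\operatorname{sym}A_++O(\nu)$. With $\zeta=\operatorname{sym}(2\phi+A_+)/\lambda$, the result is

$$w'=w-\nu\big((1+\sigma m)\zeta-(1-m^2)u^2\big)+O(\nu^2).$$

Since $\{w,u\}$ is antisymmetric, the symmetric part of (19) reads

$$\zeta=\operatorname{sym}(v-v')-\sigma[w,u]+(1-m^2)u^2+O(\nu).$$

Therefore

$$w'=w-\nu\Big((1+\sigma m)\big(\operatorname{sym}(v-v')-\sigma[w,u]\big)+\sigma m(1-m^2)u^2\Big)+O(\nu^2).\tag{21}$$

**Step 2 (Control of $v$).** By Lemma B.1, $\mathcal K$ has norm $\kappa<1$ on $\mathcal E^\perp$. So (19) gives

$$|v'|\le\kappa|v|+C_2+O(\nu),$$

where $C_2$ does not depend on $R_v$. Choose $R_v=(C_2+1)/(1-\kappa)$. For small $\nu$, the bound $|v|\le R_v$ is then preserved.

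**Step 3 (Alternating sums).** By Step 1, each of $X,u,w$ changes by $O(\nu)$ per step. Let $n\le\tau_1/(m\nu)$ be at most the exit time. For any fixed smooth function $\varphi$, pairing consecutive terms gives

$$\sum_{t<n}\sigma_t\,\varphi(X_t,u_t,w_t)=O(1).\tag{22}$$

**Step 4 (Control of $w$).** Let $S_n=\sum_{t<n}\sigma_t\operatorname{sym}v_t$. Shifting the index gives

$$\sum_{t<n}\sigma_t\operatorname{sym}v_{t+1}=-S_n+O(1).$$

Multiply the symmetric part of (19) by $\sigma_t$, sum over $t<n$, and apply (22) to $\Psi$. This yields

$$(I+\mathcal K)S_n=\sum_{t<n}[w_t,u_t]+O(1),$$

and $I+\mathcal K$ is invertible on $\mathcal E^\perp$.

Now sum (21). The terms $\operatorname{sym}(v-v')$ telescope. The terms $\sigma\operatorname{sym}(v-v')$ sum to $2S_n+O(1)$. The terms $\sigma u^2$ sum to $O(1)$ by (22). Thus

$$|w_n|\le C\nu\Big(1+\sum_{t<n}|w_t|\Big).$$

Since $n=O(1/\nu)$, the discrete Grönwall inequality gives $w_n=O(\nu)$.

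**Step 5 (Control of $Z$ and $a$).** The first block of $\Pi A_-/\lambda$ is $k[\Omega,Z]$. Sum (18) and (20), and remove the alternating terms by (22):

$$(Z_n,a_n)=(Z_0,0)+m\nu\sum_{t<n}\big([Z_t,a_t],\ -\Gamma a_t+k[\Omega,Z_t]\big)+O(\nu).$$

The solution of (5), sampled at the times $m\nu t$, satisfies the same relation. By Grönwall's inequality, the two differ by $O(\nu)$.

For small $\nu$, Steps 2, 4 and 5 show that (16) still holds at time $n$. So no exit occurs up to time $\tau_1/(m\nu)$. ∎

### B.4 Proof of Theorem 4.1

Take $U$ and $\Gamma$ from Lemma B.2. Choose $1\le\tau_1\le C\log(1/\epsilon)$ with $\mathcal N(\tau_1)\le\frac\epsilon2\mathcal N(0)$, and put $T=\lfloor\tau_1/(m\nu)\rfloor$. Equation (5) does not involve $\alpha$, so neither does $C$. Since $m\ge\alpha/2$, the stated bound on $T$ holds.

**Part 1.** By (10) and Lemmas B.1 and B.3, for $t\le T$,

$$\frac{\mathcal L_\nu(\theta_t)}{\nu^2}=\frac\lambda2|u_t|^2+\frac{c_0}2|Z_t-\Omega|^2+O(\nu)=\frac{c_0}2\,\mathcal N(m\nu t)+O(\nu).$$

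For small $\nu$ this gives $\mathcal L_\nu(\theta_T)\le\epsilon\mathcal L_\nu(\theta_0)$. The energy $\mathcal N$ is nonincreasing, the matrices $X,Y$ are nearly orthogonal, the cumulative rescaling is at most $\sqrt2$, and $\eta\le1/\lambda$. So the run is $B$-bounded, with $B$ independent of $\alpha$ and $\epsilon$.

**Part 2.** The squared gradient norm at $g^\ell\bar\theta_t$ is

$$(1+\alpha)^{-2\ell}|\nabla_X\mathcal L_\nu|^2+(1+\alpha)^{2\ell}|\nabla_Y\mathcal L_\nu|^2,$$

with both gradients evaluated at $\bar\theta_t$. This is convex in $\ell$. Its unique maximizer on $[-\frac12,\frac12]$ is $\ell=-\sigma/2$ whenever $\sigma(|\nabla_X\mathcal L_\nu|^2-|\nabla_Y\mathcal L_\nu|^2)>0$.

By Lemma B.3, both $XX^\top$ and $YY^\top$ equal $I+O(\nu^2)$. Hence $|\Phi Y|^2-|\Phi^\top X|^2=O(\nu^4)$, and

$$|\nabla_X\mathcal L_\nu|^2-|\nabla_Y\mathcal L_\nu|^2=2\nu^2\langle\Phi,A_-\rangle+O(\nu^4)=2\sigma\nu^3\lambda c_0\langle a_t,[\Omega,Z_t]\rangle+O(\nu^4).$$

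By Lemma B.2, the limiting inner product has a positive minimum on $[\vartheta\tau_1/2,\tau_1]$. This proves the claim for small $\nu$. ∎

### B.5 Proof of Proposition 4.4

Teleportation preserves $W$, and along a bounded run $W=I+O(\nu)$. The factors $X,Y$ and their inverses are therefore bounded. Since $\mathcal H$ is positive definite and $\nabla_X\mathcal L_\nu=\nabla F(W)Y+O(\nu^2)$,

$$\operatorname{dist}(\theta_t,\mathcal M)\le C|W_t-I|\le C'\big(|\nabla\mathcal L_\nu(\theta_t^+)|+\nu^2\big).$$

The descent assumption gives $\sum_{t<T}|\nabla\mathcal L_\nu(\theta_t^+)|^2\le B\nu^2/\delta$. By the Cauchy–Schwarz inequality,

$$\sum_{t<T}\alpha_t\operatorname{dist}(\theta_t,\mathcal M)\le C\big(\alpha\nu\sqrt{T/\delta}+T\nu^2\big).$$

By the second form of Theorem 3.2, halving the loss requires $T\nu^2+\alpha\nu\sqrt{T/\delta}\ge c$. One of the two terms is at least $c/2$, which proves the proposition. ∎
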